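# TESTING HETEROSCEDASTICITY IS AS HARD AS ESTIMATING THE MEAN IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the power of polynomial-time heteroscedasticity tests in the model of Zhou and Zou (2023), with independent Gaussian covariates, Gaussian errors, and polynomially bounded dimension and coefficients. Suppose that a test has level $\alpha$ and power $\eta$ against a scale vector of norm $h=o(\sqrt{n/\log n})$, at a mean vector with disjoint support. Using the test as a black box, we construct in polynomial time an estimator of that mean vector with prediction error at most $(\sqrt2+o(1))h/\{\Phi^{-1}(\eta)-\Phi^{-1}(\alpha)\}$. The estimator uses slightly more observations, with slightly less noise. For a single coordinate and $h\le n^{1/5}$, a residual test reverses the reduction with the same constant. Hence, in the proportional regime, testing at the Newey–Powell rate and stable sparse recovery have the same polynomial-time threshold. Under the learning with errors assumption, we also exhibit sparse models with polynomially large coefficients in which exhaustive search has oracle power, while no polynomial-time test detects even non-local heteroscedasticity.

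## 1 Introduction

When a regression has more covariates than observations, every residual carries a substantial estimation error. Tests of heteroscedasticity built on residuals lose power accordingly. A test returns only one bit, however, so it is conceivable that some other construction avoids this loss without estimating the regression well.

The classical tests of Breusch and Pagan (1979) and Newey and Powell (1987) treat the dimension as fixed. Zhou and Zou (2023) use approximate message passing (AMP) to extend the Newey–Powell test to the model

$$Y=X\beta+\sigma(1+X\gamma)\varepsilon \tag{1.1}$$

with sparse coefficients and $n/p\to\delta\in(0,1]$. Their power falls sharply as $\beta$ becomes denser, and they suggest that other tests would suffer too. They also ask what can be gained from more expectile levels, or better chosen ones.

For Gaussian errors, we bound what any polynomial-time modification can gain. We show that every test contains an estimator of $\beta$, which can be read off from an averaged Hessian of its rejection probability. If PE is the prediction error of that estimator and $\sigma=1$, then, under the conditions of Theorem 1(i),

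$$\text{power}\ \le\ \Phi\Big(\Phi^{-1}(\alpha)+\frac{\sqrt2\,\|\gamma\|}{\mathrm{PE}}\Big)+o(1). \tag{1.2}$$

The reduction makes no structural assumption on the test, and it holds for each $\beta$ separately. It costs an arbitrarily small fraction of the sample size and of the noise level. For a single coordinate and $\|\gamma\|\le n^{1/5}$, a test based on squared residuals attains (1.2). Beyond that test, more power can come only from a better regression algorithm.

Other high-dimensional heteroscedasticity tests are given by Shah and Bühlmann (2018), Li and Yao (2019), Shinkyu (2022) and Chi (2022). Kotekal and Kundu (2023) prove information-theoretic lower bounds in nonparametric regression. Computational barriers have been studied for tests of linear functionals (Xie and Huang, 2026) and for estimation under heteroscedastic noise (Compton and Schramm, 2026). Celentano and Montanari (2022) conjecture that Bayes AMP is the best polynomial-time estimator under a product prior. Hardness of estimation does not in general imply hardness of testing, and we know of no earlier reduction from estimating $\beta$ to testing $\gamma$.

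Our argument is a search-to-decision reduction in the tradition of Goldreich and Levin (1989), Micciancio and Mol (2011) and Hirahara and Shimizu (2024). Finding directions from averaged derivatives goes back to Li (1992), and Diakonikolas et al. (2023) do this with queries to a Gaussian smoothing. One step resembles the stability of bagging (Soloff, Barber and Willett, 2024). The additional ingredient here is an average over rotations of the sample. It smooths the test in coordinates adapted to the unknown $\beta$, which gives the sharp constant even for very strong signals.

Section 2 gives the assumptions. Section 3 describes the estimator and the technical lemmas. Section 4 states the equivalence, and Section 5 derives a cryptographic lower bound from it. Section 6 concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 Heteroscedastic linear regression

Observations are independent copies of $(Y,X)$ from (1.1), with law $P_{\beta,\gamma,\sigma}$. All quantities may depend on $n$ unless they are called fixed, and $C$ denotes a fixed constant.

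**(A1)** The $p$ entries of $X$ are independent $N(0,1/n)$, and $\varepsilon\sim N(0,1)$ is independent of $X$.

**(A2)** $p\le n^C$, $\|\beta\|\le n^C$, and the alternative has $0<h:=\|\gamma\|\le C\sqrt n$.

**(A3)** $\beta$ vanishes on the support of $\gamma$.

The design is scaled as in Zhou and Zou (2023), and we keep this scaling for samples whose size differs from $n$. Bounded $h$ is the Newey–Powell rate. When $h\asymp\sqrt n$, the error scale varies by a constant factor. Assumption (A3) only specifies the mean vectors at which the reduction uses the test.

**Definition 1.** A test $\varphi$ on $n$ observations *separates* $(\beta,\gamma)$ at $(\alpha,\eta)$ if

$$\sup_{\sigma\ge1}\mathbb E_{\beta,0,\sigma}\varphi\le\alpha,\qquad \mathbb E_{\beta,\gamma,1}\varphi\ge\eta .$$

This covers both global and coordinatewise tests. For homoscedastic data with noise level $\sigma$, the prediction error of an estimator is

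$$\mathrm{PE}(\hat\beta)=\sigma^2+\|\hat\beta-\beta\|^2/n .$$

An algorithm is *efficient* if it runs in randomized polynomial time, with polynomial advice such as $\gamma$ allowed. Real numbers are carried to polynomially many bits, and we do not track rounding. We write $\mathcal I(a)=\Phi'(\Phi^{-1}(a))$, which is concave on $[0,1]$.

## 3 The Hessian of a test

Assume (A1)–(A3). Let $x\in\mathbb R^d$ be $\sqrt n$ times the covariates outside the support of $\gamma$, and let $\theta$ be the corresponding part of $\beta/\sqrt n$. Put $z=\sqrt nX\gamma/h$ and $\bar h=h/\sqrt n$. The model becomes

$$y=x^\top\theta+\sigma(1+\bar hz)\varepsilon,$$

where $x,z,\varepsilon$ are independent and standard Gaussian. The covariates in the support of $\gamma$ can be simulated from $z$. We therefore regard the rejection probability $\varphi$ as a function of $\mathbf z\in\mathbb R^n$ and of the matrix $D$ with rows $(x_i,y_i)$. By shuffling the observations, we make it permutation invariant.

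Our estimator receives homoscedastic data with noise level $\sigma_0$. These have the form

$$D=\Xi L^\top,\qquad L=\begin{pmatrix}I_d&0\\ \theta^\top&\sigma_0\end{pmatrix},$$

with $\Xi$ a standard Gaussian matrix. We consider two regimes, each with a variance floor $v$.

- **(L)** $h=o(\sqrt{n/\log n})$, $\sigma_0\in(0,1)$ is fixed, and $v=(1+\sigma_0^2)/2$.
- **(G)** $h\le C\sqrt n$, $\sigma_0=n^{-2}$, and $v=2\sigma_0^2$.

### 3.1 Adding heteroscedasticity to the data

Let $V(z)=\max\{(1+\bar hz)^2,v\}$, with mean $\bar V\ge1$ and standard deviation $\varsigma$. Define

$$\psi=(V-\bar V)/\varsigma,\qquad H=\sqrt n\,\varsigma,\qquad V_t=(1-t)\bar V+tV\quad(0\le t\le1).$$

Let $\rho$ be a sufficiently small inverse power of $n$, with $\rho^2\le v-\sigma_0^2$. Add to row $i$ of $D$ an independent centered Gaussian vector with covariance

$$\Sigma_i=\operatorname{diag}\{\rho^2,\dots,\rho^2,V_t(z_i)-\sigma_0^2\}.$$

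Let $F_t(D,\mathbf z)$ be the probability that the test rejects the result. With $\mathbf z$ simulated independently of $D$, set

$$\bar F_t(D)=\mathbb E_{\mathbf z}F_t,\qquad w_{i,t}(D)=\sqrt n\,\mathbb E_{\mathbf z}[\psi(z_i)F_t],\qquad \Pi(t)=\mathbb E\bar F_t(D).$$

Now let $D$ have $n_1=n+k-1$ rows, where $k=\lceil\sqrt n\rceil$. Functions of $n$ rows are applied to the first $n$. Write $\mathcal Rf(D)=\mathbb E_Of(OD)$, where $O$ is a Haar orthogonal matrix of order $n_1$. The averaged Hessian is

$$M_t=\mathcal R\,\nabla_1^2w_{1,t},$$

where $\nabla_1^2$ is the Hessian in the first row $(x_1,y_1)$.

The heat equation gives $\partial_t\bar F_t=\frac{H}{2n}\sum_i\partial_{y_i}^2w_{i,t}$. By permutation invariance, the lower right entry $\kappa$ of $M=\int_{t_1}^{t_2}M_t\,dt$ therefore satisfies

$$\frac H2\,\kappa=\mathcal R\bar F_{t_2}-\mathcal R\bar F_{t_1}\in[-1,1],\qquad \frac H2\,\mathbb E\kappa=\Pi(t_2)-\Pi(t_1). \tag{3.1}$$

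### 3.2 Technical lemmas

Let $K=\lceil\log n\rceil$. For a symmetric matrix $M=\begin{pmatrix}A&b\\ b^\top&\kappa\end{pmatrix}$, let $U(M)$ be the span of $b$ and of eigenvectors for the $K$ largest eigenvalues of $bb^\top/\kappa^2-A/\kappa$. We use all eigenvectors if $d\le K$, and put $U(M)=\{0\}$ if $\kappa=0$.

**Lemma 1.** For every such $M$ and every $\theta$,

$$|\kappa|\,\{\sigma_0^2+\operatorname{dist}(\theta,U(M))^2\}\le(1+K^{-1/2})\,\|L^\top ML\|_F .$$

By (3.1), power makes $\kappa$ large. The next lemma bounds the right-hand side, with no dependence on $\|\theta\|$ or $\rho$.

**Lemma 2.** Put $\Lambda(t)=\mathcal I(\Pi(t))$ in regime (L) and $\Lambda(t)=1/2$ in regime (G). Uniformly in $t$, $\theta$ and $\varphi$,

$$\mathbb E\|L^\top M_tL\|_F\le\sqrt2\,\Lambda(t)+o(1).$$

These lemmas will give a good subspace with probability bounded away from zero. Random rotations of a slightly larger sample then raise that probability to one.

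**Lemma 3.** Fix $a>0$ and $\lambda>1$. Let $\Xi$ be a standard Gaussian matrix with $N\ge\lambda n$ rows and any number of columns. Let $f$ be a $[0,1]$-valued function of its first $n$ rows with $\mathbb Ef\ge a$. Put $g(\Xi)=\mathbb E_Of(O\Xi)$, with $O$ Haar of order $N$. Then $P(g\le1/n)\to0$.

### 3.3 The estimator

The input consists of $\lceil\lambda n\rceil$ observations, for a fixed $\lambda>1$.

**Step 1. Rotate.** Multiply the first $\lceil\sqrt\lambda\,n\rceil$ rows by a Haar orthogonal matrix and keep $n_1$ rows. Repeat this independently $n^2$ times.

**Step 2. Differentiate.** For each resulting sample, and each pair $t_1<t_2$ on a grid of inverse polynomial mesh, compute a Monte Carlo estimate $\hat M$ of $\int_{t_1}^{t_2}M_t\,dt$. Record $U(\hat M)$.

**Step 3. Select.** On the unused rows, compute the least squares estimate $\hat\theta$ over the union of the recorded subspaces. Return $\hat\beta=\sqrt n\,\hat\theta$, padded with zeros.

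## 4 Heteroscedasticity tests and estimators

**Theorem 1.** Assume (A1)–(A3), and fix $0<\alpha<\eta<1$ and $\lambda>1$. The estimator of Section 3.3 runs in polynomial time and makes polynomially many calls to $\varphi$. Suppose that $\varphi$ separates $(\beta,\gamma)$ at $(\alpha,\eta)$, and that the $\lceil\lambda n\rceil$ input observations come from $P_{\beta,0,\sigma_0}$. Then the following hold with probability tending to one, uniformly over such $\varphi$ and $\beta$.

(i) In regime (L), for every fixed $0<\mu<\Phi^{-1}(\eta)-\Phi^{-1}(\alpha)$,

$$\mathrm{PE}(\hat\beta)\le\sqrt2\,h/\mu .$$

(ii) In regime (G), $\mathrm{PE}(\hat\beta)\le C'h$, where $C'$ depends only on $C$ and $\eta-\alpha$.

For the converse, take $\gamma=he_1$ and $N$ observations, and let $\mathbf z$ be $\sqrt n$ times the first column of the design. Apply to the responses and the other columns the reflection that sends $\mathbf z/\|\mathbf z\|$ to $e_N$, and discard the last row. This removes $\beta_1$.

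Split the remaining rows into a fixed number of nearly equal folds. Compute the residuals $r_i$ on each fold from an estimator fitted on other folds. Let $u_i=r_i^2/\overline{r^2}-1$, where $\overline{r^2}$ is the average over the fold, and reject when

$$T=\sum_{i<N}z_iu_i\big/\|u\|>\Phi^{-1}(1-\alpha). \tag{4.1}$$

This is a cross-fitted Breusch–Pagan statistic, calibrated through the law of the covariate as in Candès et al. (2018).

**Theorem 2.** Assume (A1). Let $n'$ and $N$ be of order $n$, with $\liminf N/n'>1$. Suppose that an estimator, given $n'$ observations from $P_{(0,\beta_{-1}),0,1}$ without their first covariate, has $\mathrm{PE}\le R$ with probability tending to one, uniformly over $\beta_{-1}\in\mathcal B$. Then, with enough folds, the test (4.1) has size exactly $\alpha$ under every $P_{\beta,0,\sigma}$. For $0<h\le n^{1/5}$, its power under $P_{\beta,he_1,1}$ is at least

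$$\Phi\Big(\Phi^{-1}(\alpha)+\sqrt{N/n}\,\frac{\sqrt2\,h}{R}\Big)-o(1),$$

uniformly over $\beta_1\in\mathbb R$ and $\beta_{-1}\in\mathcal B$.

Taking $\mathcal B=\{0\}$ and $R=1$ shows that $\sqrt2$ cannot be lowered in Theorem 1(i), since $\mathrm{PE}\ge\sigma_0^2$ and $\sigma_0$ may be close to one. More generally, the two theorems combine as follows.

**Corollary 1.** Assume (A1) and $p\le n^C$. Let $\mathcal B\subset\mathbb R^{p-1}$ have norms at most $n^C$ and be closed under multiplication by numbers in $[0,1]$. Fix $0<\alpha<\eta<1$ and $\lambda>1$, and let $0<h\le n^{1/5}$. Suppose that an efficient test separates $((0,\beta_{-1}),he_1)$ at $(\alpha,\eta)$ for all $\beta_{-1}\in\mathcal B$. Then an efficient test of the form (4.1), on $\lceil\lambda n\rceil$ observations, has exact size $\alpha$ and power at least $\eta$ on $\mathbb R\times\mathcal B$ for all large $n$.

In this setting, therefore, no efficient choice of expectile levels, loss function or denoiser saves a fixed fraction of the sample over the best efficient residual test.

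We now turn to the proportional regime. Fix $\alpha,\omega\in(0,1)$ and $C$, and let $n=\lceil\delta p\rceil$. Let $\mathcal B$ consist of the vectors with at most $\omega p$ nonzero entries and norm at most $\sqrt n\,p^C$.

- Call $\delta$ *testable* if, for some fixed $h$ and $\eta>\alpha$, an efficient test separates $(\beta,he_1)$ at $(\alpha,\eta)$ for all $\beta\in\mathbb R\times\mathcal B$ and all large $p$.
- Call $\delta$ *recoverable* if an efficient estimator, given $n$ homoscedastic observations with $\sigma=1$, has PE below a fixed constant with probability tending to one, uniformly over $\{0\}\times\mathcal B$.

**Corollary 2.** Under (A1), the infimum of the testable $\delta$ equals the infimum of the recoverable $\delta$.

The Lasso is stable above the Donoho–Tanner curve, which is about $2\omega\log(1/\omega)$ for small $\omega$ (Donoho, Maleki and Montanari, 2011). Best subset selection needs only $\delta$ of order $\omega$. A uniformly powerful extension of the Newey–Powell test to any point of this gap would give a stable compressed sensing algorithm at every larger $\delta$.

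## 5 A computational gap

Regime (G) converts hardness of almost noiseless recovery into hardness of testing. We use the learning with errors assumption with polynomial modulus. Regev (2009) derived it from the quantum worst-case hardness of approximating lattice problems within polynomial factors.

**(A4)** Fix any $c>0$. Let $q\in[\ell^{c+1},2\ell^{c+1}]$ be prime, and let $\mathbf s$ be uniform on $\mathbb Z_q^\ell$. Consider polynomially many pairs $(a_j,\ \langle a_j,\mathbf s\rangle/q+\ell^{-c}\xi_j \bmod 1)$, with independent uniform $a_j\in\mathbb Z_q^\ell$ and standard Gaussian $\xi_j$. No efficient algorithm distinguishes them from uniform pairs in $\mathbb Z_q^\ell\times[0,1)$ with inverse polynomial advantage for infinitely many $\ell$.

Let $\mathcal U$ be the set of vectors with exactly $s$ nonzero entries, all in $\{1,\dots,B\}$ and all outside the support of $\gamma$.

**Theorem 3.** Assume (A1), (A4), $p\le n^C$ and $0<\|\gamma\|\le C\sqrt n$. Suppose that, for a fixed $\epsilon>0$, we have $s\ge n^\epsilon$ and

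$$(1+\epsilon)\,n\log(B\sqrt s)\le\log|\mathcal U|\le Cn\log n. \tag{5.1}$$

Let $\mathcal S=n^{3C+2}\,\mathcal U$ and fix $\alpha\in(0,1)$.

(i) If an efficient test on $n$ observations has level $\alpha$ for all $\beta\in\mathcal S$ and $\sigma\ge1$, then its power under $P_{\beta,\gamma,1}$, averaged over $\beta\in\mathcal S$, is at most $\alpha+o(1)$.

(ii) If $\gamma=he_1$ with $h>0$ fixed, a test on $n$ observations that uses exhaustive search has exact size $\alpha$ and power at least $\Phi(\Phi^{-1}(\alpha)+\sqrt2h)-o(1)$, uniformly over $\mathcal S$.

The power in (ii) is the limiting Neyman–Pearson power when $\beta$ is known. When $\|\gamma\|_0\le p/4$, condition (5.1) holds in both of the following cases:

- $p=n^4$, $s=\lfloor n/4\rfloor$ and $B=1$;
- $p=2n$, $s=\lfloor 3n/2\rfloor$ and $B=n^2$.

The second case is proportional, but it has $s>n$, and exhaustive search then relies on the coefficients being discrete.

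The proof combines Theorem 1 with the lossy matrix argument of Goldwasser et al. (2010) and Alwen et al. (2013), and with the Gaussian lifting of Gupte, Vafa and Vaikuntanathan (2022). The latter authors (2024) also prove lattice hardness of sparse regression, for ill-conditioned designs and for essentially isotropic designs in a non-identifiable regime. In Theorem 3 the design is isotropic and $\beta$ is identifiable.

## 6 Concluding remarks

In the Gaussian model, a powerful heteroscedasticity test cannot avoid the work of fitting the mean. Lower bounds for efficient estimation, whether proved or conjectured, become power bounds through Theorem 1.

Several restrictions remain. Rotations of the sample require Gaussian errors, and the constant for other error laws is open. The bound applies to two-sided tests, but we prove attainment only for one-sided tests with homoscedasticity as the null. Finally, when $s<n\asymp p$, we identify the testing threshold with the recovery threshold but do not determine its value. Theorem 3 does not cover that range.

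## Appendix

## A Proofs

### A.1 Proof of Lemma 1

We may assume $\kappa\ne0$. Put $\theta'=\theta+b/\kappa$, $J=bb^\top/\kappa^2-A/\kappa$ and $E=J-\theta'\theta'^\top$. Direct multiplication gives

$$L^\top ML=\kappa\begin{pmatrix}-E&\sigma_0\theta'\\ \sigma_0\theta'^\top&\sigma_0^2\end{pmatrix}.$$

Let $u$ be the component of $\theta'$ orthogonal to the selected eigenvectors of $J$. Then $\operatorname{dist}(\theta,U(M))\le\|u\|\le\|\theta'\|$.

If $u\ne0$, interlacing gives $\lambda_{K+1}(J)\le\lambda_K(E)\le K^{-1/2}\|E\|_F$. Hence

$$\|u\|^4=u^\top Ju-u^\top Eu\le(1+K^{-1/2})\|E\|_F\|u\|^2 .$$

In all cases, therefore,

$$(\sigma_0^2+\|u\|^2)^2\le(1+K^{-1/2})^2\big(\sigma_0^4+2\sigma_0^2\|\theta'\|^2+\|E\|_F^2\big).$$

The last factor equals $\|L^\top ML\|_F^2/\kappa^2$. ∎

### A.2 Proof of Lemma 2

Regard $w_i=w_{i,t}(\Xi L^\top)$ as a function of the rows $\xi_1,\dots,\xi_n$ of $\Xi$. It is bounded and smooth, with bounded derivatives. Put $W_m=(m^{-1}\sum_{i\le m}w_i^2)^{1/2}$.

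**Step 1.** The variables $\psi(z_i)$ are centered and orthonormal. Bessel's inequality gives $W_n^2\le\operatorname{Var}_{\mathbf z}F_t\le1/4$. The $w_i$ are exchangeable, so $\mathbb Ew_i^2\le1/4$ and, by Jensen's inequality, $\mathbb EW_m\le\mathbb EW_n$.

In regime (L) we have $\|V-\bar V-2\bar hz\|_{L^2}=o(\bar h)$. Hence $H\sim2h$ and $\|\psi(z)-z\|_{L^2}\to0$. Bessel's inequality for the variables $\psi(z_i)-z_i$ gives

$$W_n\le\|\mathbb E_{\mathbf z}[\mathbf zF_t]\|+o(1)\le\mathcal I(\bar F_t)+o(1).$$

The second inequality holds because, among $[0,1]$-valued functions with a given mean, the indicator of a half-space maximizes the covariance with a linear form. By concavity of $\mathcal I$, in both regimes

$$\mathbb EW_m\le\Lambda(t)+o(1). \tag{A.1}$$

**Step 2.** Let $\Theta_i$ be the Hessian of $w_i$ in $\xi_i$. The chain rule and permutation invariance give $L^\top M_tL=\mathcal R\Theta_i$ for every $i\le n$.

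Let $\mathbb E_i$ integrate out $\xi_i$, and let $\mathcal R_i$ average over rotations of the $k$ rows $i,n+1,\dots,n_1$. Then $\mathcal R=\mathcal R\mathcal R_i$, and $\mathcal R$ is a contraction in $L^1$ and $L^2$. Applying Lemma 4 conditionally on the other rows yields

$$\|\mathcal R\Theta_i-\mathcal R\mathbb E_i\Theta_i\|_{L^2}\le\sqrt{3/k},\qquad\|\mathbb E_i\Theta_i\|_{L^2}\le1 .$$

It also yields $\|\mathcal Rf-\mathcal R\mathbb E_jf\|_{L^2}\le k^{-1/2}\|f\|_{L^2}$ for $j\le n$ and any matrix-valued function $f$ of the first $n$ rows.

Take $m=\lceil n^{1/8}\rceil$. For each $i\le m$, integrate out row $i$ first, and then the other rows among the first $m$, one at a time. Averaging over $i$ gives

$$\mathbb E\|L^\top M_tL\|_F\le\mathbb E\|\bar\Theta\|_F+O(m/\sqrt k),\qquad \bar\Theta=\frac1m\sum_{i\le m}\mathbb E_1\cdots\mathbb E_m\Theta_i, \tag{A.2}$$

and $m/\sqrt k\to0$.

**Step 3.** Gaussian integration by parts gives $\mathbb E_i\Theta_i=\mathbb E_i[w_i(\xi_i\xi_i^\top-I)]$. Choose a symmetric matrix $S$, depending only on the rows after the $m$th, with $\|S\|_F=1$ and $\langle S,\bar\Theta\rangle=\|\bar\Theta\|_F$.

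Given $S$, the variables $Q_i=\xi_i^\top S\xi_i-\operatorname{tr}S$, $i\le m$, are i.i.d. with $\mathbb EQ_i^2=2$ and $\mathbb EQ_i^4\le60$. Thus $\bar Q=(m^{-1}\sum_{i\le m}Q_i^2)^{1/2}$ satisfies $\mathbb E(\bar Q-\sqrt2)^2=O(1/m)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\bar\Theta\|_F=\mathbb E\frac1m\sum_{i\le m}w_iQ_i\le\mathbb E[W_m\bar Q]\le\sqrt2\,\mathbb EW_m+O(m^{-1/2}).$$

Combine this with (A.1) and (A.2). ∎

### A.3 Proof of Lemma 3

**Step 1.** Let $f_j$ and $g_j$ be the Hermite components of degree $j$. If $\Xi$ has $d'$ columns, we identify them isometrically with tensors in $(\mathbb R^N)^{\otimes j}\otimes(\mathbb R^{d'})^{\otimes j}$. The tensor $f_j$ lies in $(\mathbb R^n)^{\otimes j}\otimes(\mathbb R^{d'})^{\otimes j}$, and $g_j$ is its projection onto the $O(N)$-invariant tensors. In particular, $g_j=0$ for odd $j$.

Let $j=2l$. By duality, $\|g_j\|^2\le r_l\|f_j\|^2$, where $r_l$ is the largest squared norm of the restriction to $(\mathbb R^n)^{\otimes j}$ of a unit invariant tensor in $(\mathbb R^N)^{\otimes j}$. Restriction sends each pairing tensor in dimension $N$ to the same pairing tensor in dimension $n$. Lemma 5 therefore gives

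$$r_l\le\max_{\nu:\,c_\nu(N)>0}\frac{c_\nu(n)}{c_\nu(N)}\le\prod_{i=0}^{l-1}\frac{n+2i}{N+2i}.$$

To see the last inequality, note that $c_\nu(n)=0$ if $\nu$ has more than $n$ rows. Otherwise all its factors are positive, and when the boxes are listed row by row, the $(i+1)$th box $(a,b)$ has $2b-a-1\le2i$.

Define $c>0$ by $e^{-4c}=2/(1+\lambda)$. Each factor with $2i\le n$ is at most $e^{-4c}$, so

$$\sum_{j\le n}e^{2cj}\|g_j\|^2\le1,\qquad \sum_{j>n}\|g_j\|^2\to0 .$$

**Step 2.** Let $\Xi'$ be an independent copy of $\Xi$, and put

$$u_n(t)=\sum_{j\le n}g_j(\Xi\cos t+\Xi'\sin t).$$

This process on the circle is stationary, and $\mathbb Eu_n(0)u_n(t)=\sum_{j\le n}\|g_j\|^2\cos^jt$. The Fourier coefficients of $\cos^jt$ are nonnegative, sum to one, and vanish outside $[-j,j]$. Hence

$$\mathbb E\sum_{l\in\mathbb Z}e^{2c|l|}|\hat u_n(l)|^2\le1 .$$

The sublevel sets of this weighted sum are compact in the uniform norm and consist of real analytic functions. So $(u_n)$ is tight, and every weak limit $u$ has analytic paths.

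Such a limit is stationary, and $u(0)$ and $u(\pi/2)$ are independent. Moreover, $u(0)$ is the corresponding weak limit of $g(\Xi)\in[0,1]$, so $\mathbb Eu(0)\ge a$.

A nonzero analytic path has finitely many zeros. Stationarity and Fubini's theorem then give $P(u(0)=0,\ u\not\equiv0)=0$. Consequently,

$$P(u(0)=0)=P(u(0)=u(\pi/2)=0)=P(u(0)=0)^2 .$$

Since $\mathbb Eu(0)>0$, this probability is zero. If $P(g\le1/n)$ stayed bounded away from zero along a subsequence, some limit would have an atom at zero. This is a contradiction. ∎

### A.4 Proof of Theorem 1

It suffices to consider an arbitrary admissible sequence $(\varphi,\beta)$.

**Step 1. Endpoints.** The test receives rows distributed as $(x+\rho G,\ x^\top\theta+\sqrt{V_t(z)}\,\varepsilon)$, with $G$ standard Gaussian. Given $\mathbf z$, the sample without the terms $\rho G$ is Gaussian, with polynomially bounded dimension and inverse covariance. By Lemma 6(a), these terms change its law by $o(1)$ in total variation if $\rho$ is a small enough inverse power of $n$.

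At $t=0$ this sample is homoscedastic with variance $\bar V\ge1$. At $t=1$ it can be coupled with the alternative unless $(1+\bar hz_i)^2<v$ for some $i$.

- In regime (L), this event has probability at most $n\Phi(-(1-\sqrt v)/\bar h)\to0$.
- In regime (G), it has probability $O(n\sqrt v)\to0$, because the density of $1+\bar hz$ on $[-1/2,1/2]$ is bounded uniformly in $\bar h$.

Thus $\Pi(0)\le\alpha+o(1)$ and $\Pi(1)\ge\eta-o(1)$.

**Step 2. Computation.** Draw $t$ uniformly from $[t_1,t_2]$. Draw $O$, $\mathbf z$ and the perturbations $\Sigma_i^{1/2}G_i$, and call the test once. Its output, multiplied by

$$(t_2-t_1)\sqrt n\,\psi(z_1)\,\Sigma_1^{-1/2}(G_1G_1^\top-I)\Sigma_1^{-1/2},$$

is unbiased for $M$ given $D$, with second moment at most $n\rho^{-4}(d+2)^2$. Polynomially many calls therefore give

$$H\,\mathbb E|\hat\kappa-\kappa|\to0,\qquad \mathbb E\|L^\top(\hat M-M)L\|_F\to0 .$$

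The same moment bound and (3.1) show that $\Pi$ has a polynomial Lipschitz constant. We choose the grid so that $\Pi$ varies by $o(1)$ between neighbors.

**Step 3. A power inequality.** Fix $\mu'>0$. Call a subspace $U$ *good* if

$$\sigma_0^2+\operatorname{dist}(\theta,U)^2\le H/(\sqrt2\mu').$$

Let $P^*$ be the largest probability, over grid pairs, that $U(\hat M)$ is good when computed from one sample of $n_1$ rows. When it is not good, Lemma 1 gives

$$\frac H2|\hat\kappa|\le(1+K^{-1/2})\frac{\mu'}{\sqrt2}\|L^\top\hat ML\|_F .$$

When it is good, we use $H\kappa/2\le1$. Taking expectations and applying (3.1) and Lemma 2, we obtain

$$\Pi(t_2)-\Pi(t_1)\le P^*+\mu'\int_{t_1}^{t_2}\Lambda(t)\,dt+o(1). \tag{A.3}$$

By the choice of grid, this holds uniformly over all $t_1<t_2$.

**Step 4. Positive probability.** In regime (G), take $\mu'=\eta-\alpha$ and $[t_1,t_2]=[0,1]$. Then $P^*\ge(\eta-\alpha)/2-o(1)$.

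In regime (L), take $\mu<\mu'<\Phi^{-1}(\eta)-\Phi^{-1}(\alpha)=\int_\alpha^\eta da/\mathcal I(a)$. Choose fixed points $\alpha<a_0<\dots<a_J<\eta$ such that

$$\sum_{l=1}^J\frac{a_l-a_{l-1}}{I_l}>\mu',\qquad I_l=\max_{[a_{l-1},a_l]}\mathcal I .$$

For large $n$, let $t_l^+$ be the first time at which $\Pi=a_l$, and let $t_l^-$ be the last earlier time at which $\Pi=a_{l-1}$. The intervals $[t_l^-,t_l^+]$ have disjoint interiors, and $\Lambda\le I_l$ on the $l$th. Apply (A.3) to each, divide by $I_l$, and sum:

$$\sum_l\frac{a_l-a_{l-1}}{I_l}\le P^*\sum_l\frac1{I_l}+\mu'+o(1).$$

In both regimes, $\liminf P^*>0$.

**Step 5. Amplification and selection.** For the best grid pair, let $f(\Xi)$ be the conditional probability of a good subspace given the $n_1$ rows. Rotating $D=\Xi L^\top$ rotates $\Xi$. By Lemma 3, with $n_1$ in place of $n$, with probability tending to one each of the $n^2$ repetitions has conditional success probability above $1/n_1$. The repetitions are conditionally independent, so some recorded subspace is good with probability tending to one.

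Let $\Xi'$ correspond to the unused rows, whose number is of order $n$. The residual vector of a candidate $u\in U$ is $\Xi'(\theta-u,\sigma_0)$. For each $U$, the vectors $(\theta-u,\sigma_0)$ span at most $K+2$ dimensions. By Lemma 6(b) and a union bound, the normalized matrix $\Xi'$ preserves norms up to a factor $1+o(1)$ on all of these polynomially many spaces. Hence, with probability tending to one,

$$\mathrm{PE}(\hat\beta)\le(1+o(1))\,H/(\sqrt2\mu').$$

In regime (L), $H\sim2h$, which proves (i). In regime (G), truncation does not increase variance, so $H^2\le n(4\bar h^2+2\bar h^4)\le(4+2C^2)h^2$. This proves (ii). ∎

### A.5 Proof of Theorem 2

Choose the number of folds so that each fold leaves at least $n'$ other rows, and fit the estimator on $n'$ of them. Let $Q$ be the reflection. Under the null, the retained reflected rows are independent of $\mathbf z$. Hence $T\sim N(0,1)$ exactly.

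Under the alternative, given $\mathbf z$, the reflected noise has covariance $Q\Gamma Q$, where $\Gamma=\operatorname{diag}\{(1+\bar hz_i)^2\}$. The matrix $Q\Gamma Q-\Gamma$ has rank at most two and operator norm at most $2\|\Gamma-I\|=o_P(1)$. By Lemma 6(a), we may analyze an unreflected sample with $\beta_1=0$.

Compare the law of $(z,(1+\bar hz)\varepsilon)$ with that of $(z+\bar h(\varepsilon^2-1),\varepsilon)$. At a point $(z,e)\in[-\log n,\log n]^2$, both densities equal

$$\Phi'(z)\Phi'(e)\exp\{\bar hz(e^2-1)+O(\bar h^2\log^4n)\}.$$

Both laws give mass $o(1/n)$ to the complement of this square. Their squared Hellinger distance is therefore $O(\bar h^4\log^8n)+o(1/n)=o(1/n)$, and we may use the second law for all rows.

Under that law the responses and the other covariates form a homoscedastic sample, and

$$T=Z+\bar h\sum_i(\varepsilon_i^2-1)u_i/\|u\|,$$

where $Z\sim N(0,1)$ is independent of the second term.

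Condition on the estimator for one fold, and let $R'$ be its prediction error. On that fold the pairs $(\varepsilon_i,r_i/\sqrt{R'})$ are i.i.d. Gaussian, with unit variances and squared correlation $1/R'$. The fold average of $(\varepsilon_i^2-1)u_i$ is thus $2/R'+O_P(n^{-1/2})$, and that of $u_i^2$ is $2+o_P(1)$, uniformly in $R'$.

With probability tending to one, $R'\le R$ on every fold. The second term of $T$ is then at least $(1-o_P(1))\bar h\sqrt{2N}/R-o_P(1)$. ∎

### A.6 Proofs of Corollaries 1 and 2

Given data with unit noise and mean coefficients in $\mathcal B$, multiply the responses by $\sigma_0$. The new coefficients still lie in $\mathcal B$. Apply Theorem 1(i) with $\lceil\sqrt\lambda\,n\rceil$ observations, and divide the output by $\sigma_0$. This efficient estimator ignores the first covariate and has $\mathrm{PE}\le\sqrt2h/(\mu\sigma_0^2)$ with probability tending to one.

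Theorem 2 now gives a shift of at least $\sqrt\lambda\,\mu\sigma_0^2$. This exceeds $\Phi^{-1}(\eta)-\Phi^{-1}(\alpha)$ when $\mu$ and $\sigma_0$ are close to their upper limits, which proves Corollary 1.

For fixed $h$, the same estimator shows that if $\delta$ is testable, then every $\delta'>\delta$ is recoverable. Conversely, Theorem 2 with fixed $R$ and $h$ shows that if $\delta$ is recoverable, then every $\delta'>\delta$ is testable. Renormalizing the design changes $h$ by a bounded factor and leaves $\beta/\sqrt n$ unchanged. This proves Corollary 2. ∎

### A.7 Proof of Theorem 3

**Part (i).** Suppose that the average power is at least $\alpha+2c_0$ for a fixed $c_0>0$ and infinitely many $n$. Then at least a fraction $c_0$ of $\mathcal S$ is separated at $(\alpha,\alpha+c_0)$.

Fix $1<\lambda<1+\epsilon$, and put $N=\lceil\lambda n\rceil$, $R=B\sqrt s$ and $\nu=n^{-3C-7/2}$. For the separated vectors, Theorem 1(ii) gives $\|\hat\beta-\beta\|=O(n^{3/4})$, so rounding recovers $\beta$ exactly. After rescaling, we have an efficient algorithm that recovers a uniform $u\in\mathcal U$ from $(G,Gu+\nu\varepsilon)$ with probability at least $c_0-o(1)$. Here $G$ is an $N\times d$ standard Gaussian matrix. We show that this contradicts (A4).

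Given a matrix $T\in[0,1)^{N\times d}$, proceed as follows.

1. Draw $A_{ij}\in T_{ij}+\mathbb Z$ independently, with probabilities proportional to $\exp\{-A_{ij}^2/(2\log^2n)\}$.
2. Draw $u$ and $\varepsilon$, and run the algorithm with $G=A/\log n$.
3. Accept if it returns $u$ and $\|Au\|\le2R\sqrt N\log n$.

Suppose first that $T$ is uniform. By Poisson summation, the density of $N(0,\log^2n)$ modulo one is $1+O(e^{-2\pi^2\log^2n})$. Thus $G$ is within $o(1)$ of standard Gaussian in total variation, and we accept with probability at least $c_0-o(1)$.

Now let $\ell=\lfloor\sqrt n\rfloor$ and

$$T_{ij}=\langle a_j,\mathbf s_i\rangle/q+\ell^{-c}E_{ij}\bmod1,$$

with independent secrets $\mathbf s_i$ and a standard Gaussian matrix $E$. Replacing the rows one at a time shows, by (A4), that we still accept with probability at least $c_0-o(1)$.

Choose $c$ so large that $\ell^{-c}R\sqrt N=o(\nu)$, and put $A^0=A-\ell^{-c}E$. Then $\mathbb E\|Au-A^0u\|=o(\nu)$. Because of the noise $\nu\varepsilon$, replacing $Au$ by $A^0u$ in the responses changes the acceptance probability by $o(1)$. Up to another $o(1)$, acceptance implies $\|A^0u\|\le3R\sqrt N\log n$.

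Condition on everything except $u$, including $\varepsilon$ and the algorithm's random choices. The output is now a function of $A^0u$. Modulo $\mathbb Z^N$, this vector is determined by $\sum_ju_ja_j\bmod q$, so it lies in one of at most $q^\ell$ translates of $\mathbb Z^N$. By a volume comparison, each translate has at most $(15R\log n)^N$ points of norm at most $3R\sqrt N\log n$. The acceptance probability is therefore at most

$$q^\ell(15R\log n)^N/|\mathcal U|+o(1).$$

This tends to zero by (5.1), since $\lambda<1+\epsilon$ and $R\ge n^{\epsilon/2}$. We have reached a contradiction.

**Part (ii).** Use least squares over $\mathcal S$ with $n'=\lceil n/2\rceil$ observations and design matrix $\mathbf X$. For distinct $u,u'\in\mathcal U$,

$$P\big(\|\sqrt n\,\mathbf X(u-u')\|\le n^{-3C}\big)\le n^{-3Cn'}.$$

By (5.1) and a union bound, with probability tending to one every wrong candidate has fitted values at distance at least $n^{3/2}$ from the true mean. The noise has norm $O_P(\sqrt n)$, so least squares recovers $\beta$ exactly. Apply Theorem 2 with prediction error one and $N=n$. ∎

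## B Auxiliary lemmas

**Lemma 4.** Let $\Xi$ be a standard Gaussian matrix with $k\ge6$ rows, and let $a$ be independent and uniform on the unit sphere of $\mathbb R^k$. For $w$ square integrable under the standard Gaussian law,

$$\mathbb E_\Xi\big(\mathbb E_aw(\Xi^\top a)-\mathbb Ew\big)^2\le\mathbb Ew^2/k .$$

If $w$ is smooth with bounded derivatives, then also $\|\mathbb E\nabla^2w\|_F^2\le2\mathbb Ew^2$ and

$$\mathbb E_\Xi\big\|\mathbb E_a\nabla^2w(\Xi^\top a)-\mathbb E\nabla^2w\big\|_F^2\le12\,\mathbb Ew^2/k .$$

*Proof.* Let $a'$ be an independent copy of $a$. Given $a$ and $a'$, the vectors $\Xi^\top a$ and $\Xi^\top a'$ are standard Gaussian with correlation $\langle a,a'\rangle$. Put $m_j=\mathbb E\langle a,a'\rangle^j$, and let $w_j$ be the Hermite components of $w$. The left-hand sides of the two displays equal

$$\sum_{j\ge1}m_j\|w_j\|^2\qquad\text{and}\qquad\sum_{j\ge3}j(j-1)m_{j-2}\|w_j\|^2,$$

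and $\|\mathbb E\nabla^2w\|_F^2=2\|w_2\|^2$.

The odd moments vanish, $m_2=1/k$, and $m_{2l+2}/m_{2l}=(2l+1)/(k+2l)$. This gives the first bound. The sequence $(2l+2)(2l+1)m_{2l}$ equals $12/k$ at $l=1$, and its successive ratios are

$$\frac{(2l+4)(2l+3)}{(2l+2)(k+2l)}\le1 .$$

This gives the last bound. ∎

**Lemma 5** (Weyl, 1939; Hanlon and Wales, 1989; see also Zinn-Justin, 2010). The $O(N)$-invariant tensors in $(\mathbb R^N)^{\otimes2l}$ are spanned by the tensors with entries $\prod_{\{r,r'\}\in P}1\{i_r=i_{r'}\}$, where $P$ ranges over the pairings of $\{1,\dots,2l\}$. Their Gram matrix is $\sum_\nu c_\nu(N)E_\nu$, summed over the partitions $\nu$ of $l$. The $E_\nu$ are mutually orthogonal projections that do not depend on $N$, and

$$c_\nu(N)=\prod_{(a,b)\in\nu}(N+2b-a-1),$$

where $a$ and $b$ are the row and column of a box of $\nu$.

**Lemma 6.** (a) (Devroye, Mehrabian and Reddad, 2018.) For positive definite $\Sigma$ and $\Sigma'$, the total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1}\|\,\|\Sigma-\Sigma'\|_F$.

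(b) (Davidson and Szarek, 2001.) For $r\le m$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
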